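# Sparse envelopes and the limits of polynomial-time estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional envelopes can be estimated by computing sparse principal components and keeping those related to the response. We determine how many observations a polynomial-time method needs when the response may also be used to find the components. In a spiked covariance model, the answer is an explicit function of the eigenvalue gap, the envelope score gap and the sorted loadings. Above this sample size, a simple procedure selects the envelope dimension and attains the error rate of exhaustive search. Below it, under a partite planted clique hypothesis, no polynomial-time estimator is consistent. The lower bound holds at each individual model. The two bounds match up to logarithmic factors, and often up to a constant, for every one-component model and for balanced multi-component models in the sparse regime. For power-law loadings, combining the response with the covariance saves a polynomial factor over either source alone. We also find the threshold for one component when the immaterial covariance is unknown. It can be polynomially larger.

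## 1 Introduction

Envelope methods (Cook, Li and Chiaromonte, 2010) reduce the variance of a multivariate estimator by projecting it onto an invariant subspace of a covariance matrix. Zhang, Deng and Mai (2022) carried them to high dimensions with Non-Iterative Envelope Component Estimation (NIECE). That procedure computes sparse principal components and ranks them by their association with the response. Its analysis rests on an eigenvalue gap $\Delta$ and an envelope score gap $\Delta_U$.

This paper addresses two questions raised by their work: (i) how many observations does a polynomial-time method need to estimate a given sparse envelope; and (ii) how much can the response help in finding the components, beyond choosing among them?

Let $\zeta_k$ be the share of an $s$-sparse eigenvector's squared norm carried by its $k$ largest entries. In the spiked model, the answer to (i) is $n_*\log p$, where

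$$
n_*=\max_{k\le s}n_k,\qquad n_k=\frac{k}{\Delta_U\zeta_k+\Delta^2\zeta_k^2}. \tag{1}
$$

Exhaustive search needs only about $(s/\Delta^2+1/\Delta_U)\log p$ observations. To our knowledge, this paper is the first to give:

- (a) a computational lower bound for sparse envelopes, or for sparse principal components, that is sharp at every loading profile;
- (b) an estimator that attains this bound without knowing the profile;
- (c) a conditional proof that computing the components without the response can cost a polynomial factor in sample size.

The upper bounds are unconditional. The lower bounds rest on the hypotheses stated in Section 3.

### 1.1 Envelopes: definition and model

**Definition 1.** For a symmetric matrix $M$ and $U\succeq0$, the envelope $\mathcal E=\mathcal E_M(U)$ is the smallest $M$-invariant subspace containing $\operatorname{span}(U)$. Its dimension is denoted by $u$.

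We observe $n$ independent copies of a mean-zero pair $(X,Y)\in\mathbb R^p\times\mathbb R^q$, and take

$$
M=\operatorname{cov}(X),\qquad B=\operatorname{cov}(X,Y),\qquad U=BB^\top .
$$

Then $\mathcal E$ is the predictor envelope for the regression of $Y$ on $X$ (Cook, Helland and Su, 2013). It is also the response envelope for the regression of $X$ on $Y$.

If $X$ is Gaussian and a scalar $Y$ depends on $X$ only through $\beta^\top X$, then $B$ is a multiple of $M\beta$. Whenever $B\ne0$, the same construction therefore gives the envelope in logistic and Cox regression, with $Y$ a bounded function of the outcome.

By a *Gaussian model* we mean that $(X,Y)$ is jointly normal with $\operatorname{cov}(Y)=I_q$.

### 1.2 A brief overview of sparse envelope estimation

Su et al. (2016) and Zhu and Su (2020) penalize a non-convex likelihood, and their theory requires $p$ to grow more slowly than $n$. Zhang, Deng and Mai (2022) allow $p\gg n$ by using the penalized matrix decomposition of Witten, Tibshirani and Hastie (2009). For $s$ loadings of comparable size, their guarantee requires $n\gg s^2\log p$. It concerns the global solution of an optimization problem that is NP-hard in general (Li and Xia, 2026).

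Supervised principal components (Bair et al., 2006) work in the opposite order and first screen the variables by their correlation with the response. None of these works gives a computational lower bound for estimating the envelope.

### 1.3 Envelopes and sparse principal components

Without a response, about $s\log p/\Delta^2$ observations suffice statistically (Vu and Lei, 2013). For $s\ll\sqrt p$, known efficient methods need about $s^2/\Delta^2$ in the worst case. Reductions from planted clique explain this gap (Berthet and Rigollet, 2013; Gao, Ma and Zhou, 2017; Brennan and Bresler, 2019). Their hard eigenvectors have nonzero entries of essentially equal size.

For one spike with unequal loadings, Xu, Wang and Eldar (2025) grow the support gradually and obtain an upper bound of order $\max_k(k/\zeta_k^2)\log p$. This is the closest earlier result. Our procedure uses the same idea, and our lower bound shows that their sample size is essentially optimal at every profile.

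Kumar et al. (2026) analyze the truncated power method of Yuan and Zhang (2013) for general covariance matrices. In a multi-source model, Xiang and Zhou (2026) show that side information can turn sparse principal component analysis into sparse mean estimation. Formula (1) describes the range between these two problems.

### 1.4 Notation and organization

We write $\|\cdot\|$ for the Euclidean and operator norms and $P_{\mathcal A}$ for the projection onto a subspace $\mathcal A$. The map $T_k$ keeps the $k$ entries of a vector that are largest in absolute value and sets the others to zero. Put

$$
\|x\|_{(k)}=\|T_kx\|,\qquad t_k(x)=T_kx/\|T_kx\|.
$$

The first of these is a norm. It equals the maximum of $y^\top x$ over $k$-sparse unit vectors $y$.

Section 2 gives the procedure and its theory. Section 3 gives the lower bounds and their consequences. Section 4 discusses implementation and scope. All proofs are in the Supplementary Materials.

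## 2 Seeded Envelope Component Estimation

### 2.1 Population quantities

Let

$$
M=I_p+K,\qquad K=\sum_{l=1}^d\theta_lv_lv_l^\top,\qquad \mathcal V=\operatorname{span}(v_1,\dots,v_d),
$$

with orthonormal $v_l$. As in NIECE, assume $\{0\}\neq\operatorname{span}(B)\subseteq\mathcal V$ and define the envelope scores $\phi_l=v_l^\top Uv_l$.

**Condition 1.** Set $\theta_{d+1}=0$. For a fixed integer $\kappa$ and numbers $\Delta,\Delta_U>0$, every nonzero score is at least $\Delta_U$, and

$$
\min_{l\le d}(\theta_l-\theta_{l+1})\ge\Delta,\qquad \theta_1\le\kappa\Delta,\qquad q\le\kappa,\qquad \operatorname{tr}U\le\kappa\Delta_U\le\Delta^2\le1 .
$$

It follows that $d\le\kappa$ and $\mathcal E=\operatorname{span}\{v_l:\phi_l>0\}$. Both gaps may tend to zero. The bound on $\Delta_U$ selects the weak-signal regime. Theorem 1 applies to stronger signals after $Y$ is scaled down.

The lower and upper *loading profiles* are

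$$
\zeta_k=\min_{v\in\mathcal V,\ \|v\|=1}\|v\|_{(k)}^2,\qquad
\bar\zeta_k=\max_{v\in\mathcal V,\ \|v\|=1}\|v\|_{(k)}^2 .
$$

They coincide when $d=1$. The sequence $\zeta_k$ is nondecreasing and $\zeta_k/k$ is nonincreasing. We define $n_k$ and $n_*=n_*(s)$ by (1).

To interpret (1), suppose the $k$ leading variables have been found. The next squared loading is at most $\zeta_k/k$. Per unit of squared loading, the response supplies information $\Delta_U$ about the next variable, and the variables already found supply $\Delta^2\zeta_k$. Thus $n_*$ measures the hardest step in building up the support.

### 2.2 Sample algorithm and theory

Call the powers of two below $s$, together with $s$ itself, the *levels*. Put $k^+=\min(2k,s)$. Seeded Envelope Component Estimation (SECE) proceeds as follows.

1. **Input:** the data and $d,s,\Delta,\Delta_U$. Split the sample into $d+2$ equal batches. Let $W$ be a matrix with no columns.

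2. **Deflate.** On a new batch, compute the sample matrices $\widehat K=\widehat M-I_p$ and $\widehat B$. Set
$$
\widehat Q=I_p-\widehat KW(W^\top\widehat KW)^{-1}W^\top,\qquad \widehat K'=\widehat Q\widehat K,\qquad \widehat B'=\widehat Q\widehat B .
$$
Obtain $\widehat Z$ by applying $T_s$ to each column of $\widehat KW$.

3. **Grow.** Use the following starting pairs $(x,k)$:
   - $(e_i,1)$ for each coordinate vector $e_i$;
   - $(t_k(b),k)$ for each column $b$ of $\widehat B'$ and each level $k$;
   - $(t_s(\widehat K'z),s)$ for each column $z$ of $\widehat Z$.

   From each start, replace $(x,k)$ by $(t_{k^+}(\widehat K'x),k^+)$ until $k=s$. Discard any chain that produces a zero vector.

4. **Test.** If $W$ has fewer than $d$ columns and some end point satisfies $x^\top\widehat K'x\ge\Delta/3$, append one such $x$ to $W$ and return to Step 2.

5. **Output.** On a new batch, compute the eigenvectors of $\widehat M$ compressed to $\operatorname{span}(\widehat Z)$. Let $\widehat{\mathcal E}$ be spanned by those with $\|\widehat B^\top\widehat v\|^2\ge\Delta_U/2$.

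Step 2 is Schur complement deflation (Mackey, 2008). Its population version keeps every remaining direction inside $\mathcal V$, so the profile bound survives deflation. Step 5 is the selection step of NIECE.

**Theorem 1.** *Assume Condition 1, and let every unit linear combination of $(X,Y)$ have sub-Gaussian norm at most $\sigma$. There are constants $\delta_0,C_0,C>0$, depending only on $\kappa$ and $\sigma$, with the following property. If $\zeta_s\ge1-\delta_0$ and*

$$
n\ge C_0\{n_*(s)+1/\Delta_U\}\log p, \tag{2}
$$

*then with probability at least $1-1/p$ we have $\dim\widehat{\mathcal E}=u$ and*

$$
\|P_{\widehat{\mathcal E}}-P_{\mathcal E}\|_F^2\le C\Big(1-\zeta_s+\frac{s\log p}{n\Delta^2}\Big). \tag{3}
$$

*If Step 3 is replaced by a search over all $s$-sparse unit vectors, the same holds with $s/\Delta^2$ in place of $n_*(s)$.*

Under exact sparsity, (3) is the usual minimax rate for sparse principal components. Computation therefore affects the sample size at which estimation becomes possible, but not the rate afterwards. The term $1/\Delta_U$ is the statistical cost of telling material components from immaterial ones.

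## 3 Computational lower bounds

### 3.1 A general theory

Consider a binary matrix with $N_2$ columns and $N_1=k_1L$ rows. The rows are divided into $k_1$ known parts of size $L$.

- Under the null law, the entries are independent fair bits.
- Under the planted law, one row from each part and $k_2$ columns are chosen uniformly. The entries where they meet are set to one.

**Hypothesis 1.** Suppose $N_1,N_2\to\infty$ are polynomially related, $k_1=o(\sqrt{N_1})$ and $k_2=o(\sqrt{N_2})$. Then no randomized polynomial-time test between these laws has both error probabilities tending to zero.

This is the $k$-partite bipartite planted clique conjecture of Brennan and Bresler (2020). We use its non-uniform form, because the model parameters are supplied to the reduction as advice. As is customary, real arithmetic and Gaussian sampling are idealized; see Ma and Wu (2015) on discretization.

Fix $\gamma\in(0,1/2)$ and consider a sequence of Gaussian models with $p\to\infty$. Let $S=\{i:M_{ii}>1\}$, and assume

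$$
M-U\succeq I_p,\qquad |S|\le p^{1/2-\gamma},\qquad p^\gamma\le n\le p^{1/\gamma},\qquad q\le p. \tag{4}
$$

Condition 1 implies the first requirement. The variables outside $S$ are independent standard normal noise.

The $p$ variables are presented to the algorithm in uniformly random order. For a method that treats the variables symmetrically, the resulting risk is its risk at the given model.

**Theorem 2.** *Assume Hypothesis 1 and (4). Let $H\subseteq S$ be such that every $i\in S\setminus H$ satisfies*

$$
n\operatorname{var}\{\mathrm E(X_i\mid Y,X_H)\}\le\frac{\gamma^2}{50}\log p,\qquad n(M_{ii}-1)^2\le(\log p)^{-3}. \tag{5}
$$

*A polynomial-time algorithm that outputs one variable picks a member of $S\setminus H$ with probability $o(1)$. This holds even if it knows $(M,B)$ and the positions of the variables in $H$. Consequently, every polynomial-time estimator satisfies*

$$
\mathrm E\|P_{\widehat{\mathcal E}}-P_{\mathcal E}\|_F^2\ge\{1-o(1)\}\sum_{i\notin H}(P_{\mathcal E})_{ii}. \tag{6}
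$$

*The same bound holds for any other target subspace supported on $S$.*

Theorem 2 places no restriction on the rank of $M-I_p$ or on the pattern of the loadings. The partite hypothesis allows us to reproduce those loadings exactly.

There is also a version under the ordinary planted clique conjecture, again in non-uniform form. That conjecture concerns a clique of size $o(\sqrt N)$ in $G(N,1/2)$.

**Proposition 1.** *Assume the ordinary planted clique conjecture, (4) and (5). Suppose also that $|S|\le\sqrt n/\log^2p$ and $|S|\sqrt n\le p^{1-\gamma}$. Let $m=\lfloor(p-|H|)/|S\setminus H|\rfloor$. Replace each variable in $S\setminus H$ by an independent $\operatorname{Bin}(m,1/m)$ number of copies, with the same loadings and independent unit noise, and keep $p$ variables in total. Then the first conclusion of Theorem 2 holds for the resampled model.*

### 3.2 The threshold for sparse envelopes

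Call a model *balanced* if $\bar\zeta_k\le\zeta_{\kappa k}$ for all $k$. Every model with $d=1$ is balanced. So is every model whose eigenvectors have disjoint supports and a common profile.

For $\delta\in(0,1)$, let $s_\delta=\min\{k:\zeta_k\ge1-\delta\}$. Let $k_\delta$ be the largest $k\le s_\delta$ with $n_k\ge n_*(s_\delta)/2$.

**Corollary 1.** *Consider any sequence of balanced Gaussian models satisfying Condition 1 and (4).*

*(a) Suppose $n\Delta_U/\log p\to\infty$ and $n/\{n_*(s_\delta)\log p\}\to\infty$ for every fixed $\delta$. Then SECE, with a suitable $s$, is consistent for $\mathcal E$ and $u$.*

*(b) Assume Hypothesis 1. There is $c=c(\kappa,\gamma)>0$ such that, if*

$$
n\le c\,n_*(s_\delta)\min\{\log p,\ k_\delta/\log^3p\}
$$

*for some fixed $\delta$, then every polynomial-time estimator has $\mathrm E\|P_{\widehat{\mathcal E}}-P_{\mathcal E}\|_F^2\ge\{1-o(1)\}u\delta$.*

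Apart from the selection cost $1/\Delta_U$, the two sample sizes differ by at most a factor of order $\log^4p$. When $k_\delta\ge\log^4p$, they agree up to a constant.

The proof of (b) also applies with $U=0$, $\Delta_U=0$ and target $\mathcal V$. This gives the lower bound for sparse principal components mentioned in Section 1.3.

### 3.3 Envelopes with power-law loadings

Take $M=I_p+vv^\top$ and $U=s^{-\tau}vv^\top$, where $v_i^2\propto i^{-\alpha}$ for $i\le s$ and $v_i=0$ otherwise. Let $s$ be a fixed power of $p$ below $p^{1/2}$, and let $0\le\alpha<1/2$ and $0<\tau<1-\alpha$.

Here $\zeta_k\asymp(k/s)^{1-\alpha}$. Up to a constant, the maximum in (1) is attained where $\zeta_k\asymp s^{-\tau}$, that is, at $k\asymp s^{1-\tau/(1-\alpha)}$. Ignoring logarithms, the sample sizes are as follows.

| Method | Sample size | At $\alpha=\tau=1/3$ |
|---|---|---|
| Exhaustive search | $s$ | $s$ |
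| Best polynomial-time method, attained by SECE | $s^{1+\tau(1-2\alpha)/(1-\alpha)}$ | $s^{7/6}$ |
| Polynomial time, components computed from $X$ alone | $s^{2-2\alpha}$ | $s^{4/3}$ |
| Thresholding $\widehat B$ | $s^{1+\tau}$ | $s^{4/3}$ |

For the third row, apply Theorem 2 with no response and $H=\emptyset$. Below that sample size, any subspace of bounded dimension computed from $X$ in polynomial time is asymptotically orthogonal to $v$. No later selection by the response can repair this. The fourth row is the sample size at which the entries $B_i$ with $s/2<i\le s$, which carry a fixed share of $\|B\|^2$, reach their standard errors.

For $\alpha>0$, the second row is polynomially smaller than both rows below it. For equal loadings, $\alpha=0$, the gain disappears. A worst-case analysis over all $s$-sparse vectors therefore does not reveal it.

The transition is abrupt. At $n=c\,n_*\log p$, every polynomial-time estimate of $v$ is asymptotically orthogonal to $v$, because the variables in $H$ carry vanishing mass. At $n=C_0'n_*\log p$, for a large constant $C_0'$, the error of SECE is already polynomially small.

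### 3.4 Unknown immaterial covariance

Zhang, Deng and Mai (2022) do not require the trailing eigenvalues of $M$ to be equal. We now show, for one component, how this changes the threshold.

Let $a\in\mathbb R^s$ be a unit vector with profile $\zeta_k=\|a\|_{(k)}^2$, and let $0<\Delta_U\le1$. Let $\mathcal C$ be the class of Gaussian models with $q=1$ such that:

- $\lambda_1(M)\in[2,4]$, and all other eigenvalues lie in $[1/3,1]$;
- the leading eigenvector $v$ is $2s$-sparse, with $\|v\|_{(k)}^2\ge\zeta_k/4$ for all $k$;
- $B=\Delta_U^{1/2}v$.

**Theorem 3.** *Suppose $p^\gamma\le s\le p^{1/2-\gamma}$, and put $n_\sharp=s/\zeta_{\lceil s\Delta_U\rceil}$.*

*(a) If $n/(n_\sharp\log^2p)\to\infty$, some polynomial-time estimator of $\mathcal E$ is uniformly consistent over $\mathcal C$.*

*(b) If $n\le n_\sharp/\log^5p$ and Hypothesis 1 holds, no such estimator exists.*

For the power law of Section 3.3, $n_\sharp\asymp s^{1+\tau(1-\alpha)}$. When $\alpha>0$ this exceeds $n_*$ polynomially, because immaterial variation can cancel the correlations among the leading variables. It is still polynomially smaller than $s^{1+\tau}$, and than the value $s^{2-\alpha}$ obtained as $\Delta_U\to0$.

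## 4 Practical considerations

SECE does not use the profile or the envelope dimension. It needs $\Delta$ and $\Delta_U$ only as lower bounds of the right order, as in Condition 1. The choice of $s$ balances the two terms in (3). Each chain has at most $\lceil\log_2s\rceil$ steps, and a direct implementation takes $O(np^2+sp^2)$ operations for fixed $\kappa$. We have not tuned the constants or studied the procedure numerically.

The results have three limits. For unbalanced models, Theorems 1 and 2 both apply but need not match. The lower bounds require $p$ and $n$ to be polynomially related, although Theorem 1 does not. Theorem 3 treats one component and concerns a class of models.

# Supplementary Materials

Throughout, $\epsilon_k=(k\log p/n)^{1/2}$. The constants $c$ and $C$ may change from line to line.

## S1 Technical lemmas

**Lemma S1.** *Let $e=\|h-g\|_{(k)}$. Then:*

*(a) $t_k(h)^\top g\ge\|g\|_{(k)}-2e$, provided $h\ne0$;*

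*(b) $\|T_kh-g\|\le3e+2\|g-T_kg\|$.*

*Proof.* For (a), $t_k(h)^\top g\ge\|h\|_{(k)}-e\ge\|g\|_{(k)}-2e$.

For (b), let $J$ and $J'$ be the index sets kept by $T_kh$ and $T_kg$, and put $r=\|g-T_kg\|$. Then $\|T_kh-g\|\le e+\|g_{J'\setminus J}\|+r$. Moreover,

$$
\|g_{J'\setminus J}\|\le\|h_{J'\setminus J}\|+e\le\|h_{J\setminus J'}\|+e\le r+2e. \qquad\square
$$

**Lemma S2.** *Under the sub-Gaussian assumption, suppose $s\log p\le n$. Let $E=\widehat M-M$ and $F=\widehat B-B$ come from one batch. Let $W$ have at most $d$ unit columns and be independent of that batch. With probability at least $1-1/\{(d+2)p\}$, for all $k\le s$ and all $k$-sparse unit vectors $x,y$,*

$$
|x^\top Ey|+\|x^\top EW\|+\|x^\top F\|\le C\epsilon_k,\qquad
\|W^\top EW\|+\|W^\top F\|\le C\epsilon_1 .
$$

*Proof.* For fixed unit vectors, each bilinear form is an average of centered sub-exponential variables. By Bernstein's inequality, it exceeds $t$ in absolute value with probability at most $2\exp\{-cn\min(t,t^2)\}$. Taking a $1/4$-net on each support of size $k$ gives at most $(9p)^k$ points. A union bound over pairs of these points, over the columns of $W$ and $F$, and over $k$ proves the claim. $\square$

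The next lemma is a form of the rejection kernels of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

**Lemma S3.** *Let $0<\pi\le1/2$ and $x\ge2$. Let $\mu$ be a vector with $\|\mu\|^2/2+x\|\mu\|\le\log\{3/(4\pi)\}$. There are efficiently samplable laws $\Phi_\mu$ and $\Psi_\mu$ such that*

$$
\mathcal N(0,I)=\pi\Phi_\mu+(1-\pi)\Psi_\mu,\qquad d_{\rm TV}\{\Phi_\mu,\mathcal N(\mu,I)\}\le e^{-x^2/2}.
$$

*Proof.* Let $\ell$ be the likelihood ratio of $\mathcal N(\mu,I)$ to $\mathcal N(0,I)$. Under the first law, $\log\ell\sim\mathcal N(\|\mu\|^2/2,\|\mu\|^2)$. Hence $\ell>3/(4\pi)$ has probability at most $e^{-x^2/2}\le1/4$.

Let $\Phi_\mu$ be $\mathcal N(\mu,I)$ conditioned on the complementary event. Its density $f$ relative to $\mathcal N(0,I)$ satisfies $\pi f\le1$. Define $\Psi_\mu$ by the density $(1-\pi f)/(1-\pi)$. Both laws can be sampled by rejection, with acceptance probability at least $1/2$. $\square$

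## S2 Proof for Theorem 1

We work on the event that Lemma S2 holds for every batch. For the last batch, take $W$ in that lemma to be an orthonormal basis of $\operatorname{span}(\widehat Z)$. Put

$$
\eta=\epsilon_s/\Delta+(1-\zeta_s)^{1/2}.
$$

Since $n_*\ge n_s\ge s/(2\Delta^2)$, we can make both $\eta$ and $\epsilon_1/\Delta_U^{1/2}$ smaller than any given constant by choosing $\delta_0$ and $C_0$. No constant below depends on that choice.

**Step 1: deflation.** We show by induction that, when $W$ has $r$ columns, the matrix $G=W^\top KW$ satisfies $\det G\ge(\Delta/4)^r$. Assume this for the current $W$. Since $\|G\|\le d\kappa\Delta$, it implies $G\succeq c\Delta I$. Define

$$
Q=I-KWG^{-1}W^\top,\qquad K'=QK,\qquad B'=QB,\qquad \mathcal V'=Q\mathcal V\subseteq\mathcal V .
$$

Let $\Pi$ project onto $\operatorname{span}(K^{1/2}W)$. Then $K'=K^{1/2}(P_{\mathcal V}-\Pi)K^{1/2}$. Thus $K'$ is symmetric, its range $\mathcal V'$ has dimension $d-r$, and its nonzero eigenvalues lie in $[\Delta,\kappa\Delta]$. The columns of $B'$ lie in $\mathcal V'$.

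For a $k$-sparse unit vector $x$, Lemma S2 gives

$$
\|x^\top(\widehat K-K)W\|\le C\epsilon_k,\qquad
\|(W^\top\widehat KW)^{-1}-G^{-1}\|\le C\epsilon_1/\Delta^2,\qquad
\|W^\top(\widehat B-B)\|\le C\epsilon_1 .
$$

Also $\|KW\|+\|B\|+\epsilon_k\le C\Delta$. Expanding the products that define $\widehat K'$ and $\widehat B'$ gives a constant $C_1$ such that

$$
\|(\widehat K'-K')x\|_{(k)}\le C_1\epsilon_k,\qquad
\|(\widehat B'-B')e_j\|_{(k)}\le C_1\epsilon_k \tag{S1}
$$

for all $k\le s$, all $k$-sparse unit $x$ and all $j\le q$.

An accepted vector therefore has $x^\top K'x\ge\Delta/3-C_1\epsilon_s\ge\Delta/4$. Appending it to $W$ multiplies $\det G$ by $x^\top K'x$. This completes the induction.

**Step 2: growth.** Call a $k$-sparse unit vector $x$ *$k$-good* if $\|P_{\mathcal V'}x\|\ge\frac34\zeta_k^{1/2}$. By Lemma S1(a),

$$
0\ne g\in\mathcal V',\quad \|h-g\|_{(k)}\le\tfrac18\zeta_k^{1/2}\|g\|
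\quad\Longrightarrow\quad t_k(h)\text{ is $k$-good}. \tag{S2}
$$

If $x$ is $k$-good, then $\|K'x\|\ge\frac34\Delta\zeta_k^{1/2}$. By (S1) and (S2), the next iterate is $k^+$-good whenever

$$
\Delta\zeta_k\ge22C_1\epsilon_k. \tag{S3}
$$

An $s$-good vector passes the test, because $x^\top\widehat K'x\ge\frac9{16}\Delta\zeta_s-C_1\epsilon_s\ge\Delta/3$.

We claim that some end point is $s$-good whenever $B'$ has a column $g$ with $\|g\|^2\ge\Delta_U/(4\kappa)$.

Suppose first that (S3) holds at every level. Since $\mathcal V'\ne\{0\}$, some $e_i$ is $1$-good. Its chain remains good up to level $s$.

Otherwise, let $k$ be the largest level at which (S3) fails. Then $k<s$, because $\eta$ is small. Condition (2) gives $\Delta_U\zeta_k+\Delta^2\zeta_k^2\ge C_0\epsilon_k^2$, and so

$$
\Delta_U\zeta_{k^+}\ge\{C_0-(22C_1)^2\}\epsilon_{k^+}^2/2 .
$$

For large $C_0$, (S1) and (S2) show that the start at level $k^+$ from the corresponding column of $\widehat B'$ is $k^+$-good. Condition (S3) holds from that level on. This proves the claim.

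**Step 3: termination.** Consider the final $W$. Put $Z=KW$ and $\mathcal Z=\operatorname{span}(Z)$. Lemmas S1(b) and S2 give $\|\widehat Z-Z\|\le C\Delta\eta$. Since $W^\top Z=G$, the smallest singular value of $Z$ is at least $c\Delta$. We show that

$$
\|QB\|_F\le\tfrac12\Delta_U^{1/2},\qquad \|QKZ\|\le C\Delta^2\eta. \tag{S4}
$$

If $r=d$, then $\mathcal V'=\{0\}$ and both left sides vanish.

If $r<d$, no end point passed the test, so none is $s$-good. The first bound follows from Step 2 and $q\le\kappa$. For a column $z$ of $\widehat Z$, apply (S1) and (S2) with $g=K'z$ and $h=\widehat K'z$. Since $t_s(h)$ is not $s$-good, $\|K'z\|\le C\epsilon_s\|z\|\le C\Delta^2\eta$. Replacing $\widehat Z$ by $Z$ gives the second bound.

For every $y$ we have $y-Qy\in\mathcal Z$, and hence $\|(I-P_{\mathcal Z})y\|\le\|Qy\|$. Thus (S4) gives $\|(I-P_{\mathcal Z})KP_{\mathcal Z}\|\le C\Delta\eta$. Consequently,

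$$
|\theta_l-\theta_m|\,|v_l^\top P_{\mathcal Z}v_m|
=|v_l^\top(KP_{\mathcal Z}-P_{\mathcal Z}K)v_m|\le C\Delta\eta .
$$

Because $\mathcal Z\subseteq\mathcal V$, the projection $P_{\mathcal Z}$ is within $C\eta$ of a matrix that is diagonal in the basis $v_1,\dots,v_d$. By Weyl's inequality, the diagonal entries are within $C\eta$ of $0$ or $1$. There is therefore a set $\mathcal L\subseteq\{1,\dots,d\}$ such that, with $P_{\mathcal L}=\sum_{l\in\mathcal L}v_lv_l^\top$,

$$
\|P_{\mathcal Z}-P_{\mathcal L}\|+\|P_{\operatorname{span}(\widehat Z)}-P_{\mathcal L}\|\le C\eta .
$$

For $l\notin\mathcal L$, (S4) yields

$$
\phi_l^{1/2}\le\|(I-P_{\mathcal L})B\|_F\le(\tfrac12+C\eta)\Delta_U^{1/2}<\Delta_U^{1/2}.
$$

Hence $\phi_l=0$, and $\mathcal L$ contains every material index.

**Step 4: selection.** The compression of $\widehat K$ in the last batch is within $C\Delta\eta$ of $P_{\mathcal L}KP_{\mathcal L}$. The nonzero eigenvalues of the latter are separated from each other and from zero by at least $\Delta$. By the Davis–Kahan theorem, the computed eigenvectors satisfy $\|\widehat v_l-v_l\|\le C\eta$ for $l\in\mathcal L$, after a choice of signs. Lemma S2 then gives

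$$
\big|\|\widehat B^\top\widehat v_l\|-\phi_l^{1/2}\big|\le C(\eta\Delta_U^{1/2}+\epsilon_1)\le\tfrac14\Delta_U^{1/2}.
$$

Exactly the material indices are retained, and (3) follows.

Under exhaustive search, an $s$-good vector is available whenever $\mathcal V'\ne\{0\}$, namely $t_s(g)$ for any nonzero $g\in\mathcal V'$. The loop then ends with $r=d$. Steps 1, 3 and 4 use only the smallness of $\eta$ and $\epsilon_1/\Delta_U^{1/2}$, which proves the last assertion. $\square$

## S3 Proofs for Theorem 2, Proposition 1 and Corollary 1

### S3.1 Proof for Theorem 2

Let $D=S\setminus H$, which we may assume is nonempty. We use Hypothesis 1 with

$$
k_1=\lceil p^{(1-\gamma)/2}\rceil,\qquad L=\lceil p^{1/2}\rceil,\qquad N_2=n,\qquad k_2=\lfloor n^{1/2}(\log p)^{-1/4}\rfloor .
$$

Steps 1–4 turn any $|D|$ parts of a planted matrix into a sample from the model. The construction aborts if one of the high-probability events below fails. Step 3 is related to the random rotations of Brennan and Bresler (2019).

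Let $\chi\in\{0,1\}^n$ indicate the planted columns, and let $\xi_c$ indicate whether row $c$ is planted. All statements hold conditionally on any value of $\chi$.

**Step 1: the known variables.** Draw $n$ copies of $(Y,X_H)$. The conditional covariance of $X_D$ is a Schur complement in $(M-U)_{SS}\succeq I$, so it also dominates $I$. The data columns still to be generated therefore have the conditional law

$$
\mu_j+\Lambda a_j+z_j\in\mathbb R^n,\qquad j\in D. \tag{S5}
$$

Here $\Lambda\in\mathbb R^{n\times|D|}$ and the $z_j$ have independent standard normal entries. The vectors $\mu_j$ and $a_j$ are known, and $\|a_j\|^2\le M_{jj}-1$.

By (5) and a chi-squared tail bound, $\|\mu_j\|^2\le(\gamma^2/25)\log p$ for all $j$, with probability $1-o(1)$.

**Step 2: Gaussian entries.** Apply Lemma S3 in dimension one, with $\pi=1/2$, $x^2=2(2+1/\gamma)\log p$ and mean $\omega=1/(4x)$. Replace each one in the binary matrix by a draw from $\Phi_\omega$, and each zero by a draw from $\Psi_\omega$.

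Fair bits become exactly standard normal, and there are at most $pn$ planted entries. Up to total variation $1/p$, the rows are therefore independent vectors

$$
g_c\sim\mathcal N(\omega\xi_c\chi,I_n).
$$

**Step 3: the prescribed loadings.** Draw independent $n\times n$ standard Gaussian matrices $\Omega_1,\dots,\Omega_{|D|}$, and set

$$
R_j=\frac1{\omega\sqrt{k_2}}\sum_la_{jl}\Omega_l .
$$

The sum is $\|a_j\|$ times a standard Gaussian matrix. With probability at least $1-|D|e^{-n/2}$, (5) gives, for all $j$,

$$
\|R_j\|^2\le\frac{9n\|a_j\|^2}{\omega^2k_2}\le C(\log p)^{-1/4}\le1 .
$$

Assign one part of the binary matrix to each $j\in D$. For each row $c$ of that part, form the *candidate column*

$$
\mu_j+R_jg_c+(I-R_jR_j^\top)^{1/2}g_c',
$$

where $g'_c$ is a fresh standard normal vector.

Given the $\Omega_l$ and the planted rows, the candidates are independent with laws $\mathcal N(\mu_j+\xi_c\Lambda a_j,I_n)$, where $\Lambda$ has columns $\Omega_l\chi/\sqrt{k_2}$. This $\Lambda$ has independent standard normal entries. The planted candidates thus have the joint law (S5). The other $L-1$ candidates for $j$ are independent $\mathcal N(\mu_j,I_n)$ vectors, independent of the planted ones.

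**Step 4: hiding the other candidates.** The non-planted candidates still have mean $\mu_j$, whereas variables outside $S$ must be pure noise. We correct this by mixing.

Let $m=\lfloor(p-|H|)/|D|\rfloor$ and $\pi=p^{-\gamma/2}$. Lemma S3 applies to every $\mu_j$ with $x=2\sqrt{\log p}$, because $\gamma^2/50+2\gamma/5<\gamma/2$.

Draw independent $\nu_j\sim1+\operatorname{Bin}(m-1,\pi)$. Since $m\pi\ge p^{(1+\gamma)/2}/2$, Chernoff's bound gives $\nu_j\ge L$ for all $j$ with probability $1-o(1)$. For each $j$, form a pool of $m$ columns consisting of:

- its $L$ candidates;
- $\nu_j-L$ draws from $\mathcal N(\mu_j,I_n)$;
- $m-\nu_j$ draws from $\Psi_{\mu_j}$.

At a total variation cost of at most $p\cdot p^{-2}$, we may replace all the non-planted $\mathcal N(\mu_j,I_n)$ columns by draws from $\Phi_{\mu_j}$. In random order, the $m-1$ non-planted columns of a pool are then independent draws from

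$$
\pi\Phi_{\mu_j}+(1-\pi)\Psi_{\mu_j}=\mathcal N(0,I_n).
$$

This holds conditionally on $(Y,X_H)$ and on the planted columns.

Combine $X_H$ with the pools, add noise columns to reach $p$, and permute uniformly. The joint law of the data and the positions of the true variables is within $o(1)$ in total variation of that in the theorem. The variables in $D$ are exactly the candidates from planted rows.

**Step 5: a test.** Suppose that, along a subsequence, an algorithm names a member of $D$ with probability at least $c_0>0$. Put $h=\lceil3\log_2n\rceil$ and $R=\lceil4h/c_0\rceil$. Since $R|D|\le k_1$, we can run the construction and the algorithm $R$ times on disjoint sets of parts. Whenever the output is a candidate, record its row.

Under the planted law, the runs are independent given $\chi$. Each records a planted row with probability at least $c_0/2$. Hence at least $h$ distinct planted rows are recorded with probability $1-o(1)$.

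Declare the matrix planted if some $h$ recorded rows have ones in $k_2$ common columns. There are at most $2^R=p^{O(1)}$ subsets to check. Under the null law, the probability that any such submatrix exists is at most

$$
N_1^hn^{k_2}2^{-hk_2}=(N_12^{-k_2/2})^h(n2^{-h/2})^{k_2}\to0 .
$$

This contradicts Hypothesis 1.

**Step 6: the risk bound.** Given an estimator, draw a variable outside $H$ with probability proportional to the squared norm of its row in $P_{\widehat{\mathcal E}}$. Use the uniform law if all these rows vanish. Let $\rho$ be the conditional probability that this variable lies in $D$. By Step 5, $\mathrm E\rho\to0$.

Let $f$ and $t$ be the Frobenius norms of the rows outside $H$ of $P_{\widehat{\mathcal E}}$ and $P_{\mathcal E}$, respectively. The latter rows vanish outside $D$. By the Cauchy–Schwarz inequality,

$$
\|P_{\widehat{\mathcal E}}-P_{\mathcal E}\|_F^2\ge f^2-2\sqrt\rho\,ft+t^2\ge(1-\rho)t^2 .
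$$

Since $t^2=\sum_{i\notin H}(P_{\mathcal E})_{ii}$, this proves (6). $\square$

### S3.2 Proof for Proposition 1

Let $R$ be as above. Put $L=\lceil n^{1/2}(\log p)^{1/4}\rceil$ and $N=n+2R|D|L$. Take a graph on $N$ vertices in which each vertex joins the clique independently with probability $1/L$. The assumptions give $N/L=o(\sqrt N)$.

Use $n$ vertices as columns and the others as rows. With probability $1-o(1)$, the number $k_2$ of planted columns is at least $n/(2L)$. We run the test for every such value of $k_2$. Steps 1–3 are unchanged.

In Step 4, draw $\nu_j\sim\operatorname{Bin}(m,L/m)$. With probability $1-o(1)$, all these numbers are at most $2L$. Fill pool $j$ with candidates from $\nu_j$ unused rows and with $m-\nu_j$ draws from $\Psi_{\mu_j}$, where now $\pi=(L-1)/(m-1)\le p^{-\gamma/2}$.

In random order, each slot independently holds a planted candidate with probability $1/m$. Otherwise its law is $\pi\Phi_{\mu_j}+(1-\pi)\Psi_{\mu_j}=\mathcal N(0,I_n)$, up to the same total variation error as before. This is the resampled model.

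Step 5 gives a test whose errors tend to zero. By averaging over the clique size, it succeeds for some fixed size at most $2N/L=o(\sqrt N)$. This contradicts the planted clique conjecture. $\square$

### S3.3 Proof for Corollary 1

For (a), let $\delta\to0$ slowly enough that $n/\{n_*(s_\delta)\log p\}\to\infty$ still holds. Apply Theorem 1 with $s=s_\delta$, and use $s/\Delta^2\le2n_*(s)$.

For (b), take $k=\min\{k_\delta,\lceil s_\delta/\kappa\rceil\}$, so that $k\ge k_\delta/\kappa$. Since $n_k/k$ is nonincreasing, $n_k\ge n_*(s_\delta)/(2\kappa)$.

Let $H$ index the $k-1$ longest rows of $V=(v_1,\dots,v_d)$. By balance, $\bar\zeta_k\le\zeta_{\kappa k}\le\kappa\zeta_k$. Therefore

$$
\|V_H\|^2\le\kappa\zeta_k,\qquad \|V_i\|^2\le d\kappa\zeta_k/k\quad(i\notin H).
$$

We have $(M-U)_{HH}\succeq I$, and $K-U=V\Theta V^\top$ with $\|\Theta\|\le\kappa\Delta$. For $i\notin H$, it follows that

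$$
\operatorname{var}\{\mathrm E(X_i\mid Y,X_H)\}\le\|B_i\|^2+\|(K-U)_{iH}\|^2
\le C\frac{\zeta_k}{k}(\Delta_U+\Delta^2\zeta_k)=\frac C{n_k}
$$

and

$$
(M_{ii}-1)^2\le C\Delta^2\zeta_k^2/k^2\le C/(kn_k).
$$

Thus (5) holds when $c$ is small.

Finally, $\kappa(k-1)<s_\delta$, so $\bar\zeta_{k-1}<1-\delta$, with $\bar\zeta_0=0$. Each material eigenvector has squared norm at least $\delta$ outside $H$. Now (6) gives the result. $\square$

## S4 Proof for Theorem 3

Put $k=\lceil s\Delta_U\rceil$, so that $\Delta_U\le k/s\le\zeta_k$.

**Part (a).** We use a thresholded power method with fresh samples, in the spirit of Kumar et al. (2026). Split the sample into $\lceil C\log p\rceil$ batches. Start from each $e_i$ and from $t_k(\widehat B)$, computed on the first batch. All bounds below hold with probability $1-o(1)$, uniformly over $\mathcal C$.

Some start has $|v^\top x|\ge\rho_0:=\frac38\zeta_k^{1/2}$. If $k=1$, a coordinate vector does. If $k>1$, then $k\le2s\Delta_U$, and so

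$$
\|\widehat B-B\|_{(k)}\le C\sqrt{k/n}\,\log p=o\{(\Delta_U\zeta_k)^{1/2}\}.
$$

In that case Lemma S1(a) applies.

At each step, use a new batch. Soft-threshold $\widehat Mx$ at level $t=C\log p/\sqrt n$ to obtain $y$, and put $x'=y/\|y\|$. Bernstein's inequality gives $\|(\widehat M-M)x\|_\infty\le t$ for all chains and steps. Hence

$$
\|y\|\le\|Mx\|,\qquad |v^\top(y-Mx)|\le2t\sqrt{2s}=o(\rho_0).
$$

Write $\rho=|v^\top x|$, $\rho'=|v^\top x'|$ and $\lambda=\lambda_1(M)\ge2$. If $\rho\ge\rho_0$, then

$$
\rho'\ge\frac{\{1-o(1)\}\lambda\rho}{(\lambda^2\rho^2+1-\rho^2)^{1/2}},
\qquad\text{so}\qquad
\rho'^{-2}\le\{1+o(1)\}\frac{3+\rho^{-2}}4 .
$$

This recursion preserves $\rho\ge\rho_0$ and gives $\rho=1-o(1)$ after $O(\log p)$ steps.

On a final batch, choose the end point that maximizes $x^\top\widehat Mx$. It satisfies $x^\top Mx\ge\lambda-o(1)$. The eigenvalue gap then gives $|v^\top x|\to1$.

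**Part (b).** We first construct a member of $\mathcal C$. Take disjoint sets $I$ and $J$ of $s$ variables each, and let

$$
X_I^\circ\sim\mathcal N(0,I_s),\qquad
X_J^\circ=s^{-1/2}(a^\top X_I^\circ)\mathbf 1+\mathcal N(0,I_s).
$$

All other coordinates are independent standard normal noise.

On the plane spanned by $(a,0)$ and $(0,s^{-1/2}\mathbf 1)$, the covariance of $X^\circ$ is $\begin{pmatrix}1&1\\1&2\end{pmatrix}$. On the orthogonal complement it is the identity. The two nontrivial eigenvalues are $(3\pm\sqrt5)/2$. The leading eigenvector is $v=(c_1a,c_2s^{-1/2}\mathbf 1)$ with $c_1^2=(5-\sqrt5)/10>1/4$. Thus $X=\Delta_U^{1/2}vY+X^\circ$, with $Y$ independent of $X^\circ$, defines a model in $\mathcal C$. So does every permutation of its variables.

We use Hypothesis 1 with

$$
k_1=\lfloor s/\log^3p\rfloor,\qquad L=\lfloor s/\log^2p\rfloor,\qquad N_2=\lceil s^2\log p\rceil,\qquad k_2=s .
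$$

Apply Step 2 of Section S3.1. Column $j$ of the binary matrix becomes $g_j\sim\mathcal N(\omega\chi_j\xi,I)$, with $\omega^2\asymp1/\log p$.

Let $H\subseteq I$ index the $k$ largest entries of $a$ in absolute value, and put $w=\min(1,4\zeta_k\log^3p)$. Greedy filling divides $I\setminus H$ into at most $1+2/w<k_1$ groups, each with $\sum a_i^2\le w$. Assign one part of the binary matrix to each group, and keep one part unused.

Draw the response vector $y\in\mathbb R^n$ and the columns $z_i$ of $X^\circ$ for $i\in H$. Set

$$
\mu_i=\Delta_U^{1/2}c_1a_iy\quad(i\in I\setminus H),\qquad
\mu_J=s^{-1/2}\Big(\Delta_U^{1/2}c_2y+\sum_{i\in H}a_iz_i\Big).
$$

Both $\max_i\|\mu_i\|^2$ and $\|\mu_J\|^2$ have expectation at most $2n\zeta_k/s=o(1)$.

For each row $c$ of an assigned part and each variable $i$ of its group, draw $z_{ci}\sim\mathcal N(0,I_n)$ and form the candidate $\mu_i+z_{ci}$. Let $\Xi$ have columns $\sum_ia_iz_{ci}$, indexed by these rows $c$. The columns are independent, with independent normal entries of variance at most $w$. With probability $1-o(1)$,

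$$
\|\Xi\|^2\le8w\{n+(1+2/w)L\}\le56s/\log^2p\le\omega^2s .
$$

Put $R=\Xi/(\omega\sqrt s)$. For each column $j$ of the binary matrix, restrict $g_j$ to the assigned parts and form the *$J$-candidate*

$$
\mu_J+Rg_j+(I-RR^\top)^{1/2}g_j',
$$

where $g_j'$ is a fresh standard normal vector. Given the $z_{ci}$, these are independent with laws $\mathcal N(\mu_J+\chi_js^{-1/2}\Xi\xi,I_n)$. The planted candidates therefore follow the model constructed above. All other candidates are independent shifted noise.

Hide the other candidates as in Step 4 of Section S3.1, with $\pi=p^{-\gamma/2}$. For each $i\in I\setminus H$, use a pool of size $\lfloor p/(4s)\rfloor$. For $J$, use one pool of size $m=\lfloor p/2\rfloor$, with $\nu\sim s+\operatorname{Bin}(m-s,\pi)$. This is possible because $L=o(p\pi/s)$ and $N_2=o(p\pi)$. After adding noise columns and permuting, we have a sample from a member of $\mathcal C$, up to $o(1)$ in total variation.

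A uniformly consistent estimator returns $\widehat v$ with $\min_\pm\|\widehat v\pm v\|\to0$ in probability. List the $s$ $J$-candidates with the largest $|\widehat v_j|$. Each wrong member of the list can be paired with an omitted planted one, and the pair contributes at least $c_2^2/(2s)$ to the squared error. Hence all but $o(s)$ members of the list are planted columns.

Declare the matrix planted if some row of the unused part has at least $0.9s$ ones in the listed columns. Under the planted law, the planted row of that part does so with probability $1-o(1)$. Under the null law, the list is independent of the unused part, so Hoeffding's inequality bounds the error by $Le^{-0.32s}\to0$. This contradicts Hypothesis 1. $\square$
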